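# A Short Proof of Δ-Convergence for an Ishikawa Proximal Point Algorithm Over Geodesic Spaces With Curvature Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana and Saipara studied an Ishikawa proximal point algorithm for a proper lower semi-continuous convex function and two nonexpansive mappings in an admissible complete CAT(1) space. They showed that it Δ-converges to a minimizer fixed by both mappings, provided such a point exists, the weights stay away from 0 and 1, and the step sizes stay away from 0. We give a short, self-contained proof under the same hypotheses. Curvature enters only once, through the fact that one of two adjacent angles in a comparison triangle is at least $\pi/2$. The accompanying strong convergence criteria and the CAT(κ) version follow.

**Keywords.** CAT(1) space; Proximal point algorithm; Ishikawa iteration; Asymptotic center

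**MSC.** 47H09; 47H10; 47J25; 52A41

## 1. Introduction

Let $(X,d)$ be a complete CAT(1) space which is *admissible*, that is, $d(u,v)<\pi/2$ for all $u,v\in X$. We write $F(T)$ for the fixed point set of $T:X\to X$, and call $T$ *nonexpansive* if $d(Tu,Tv)\le d(u,v)$ for all $u,v$.

In 1953, Mann [12] approximated fixed points by averaging, and in 1974 Ishikawa [6] introduced a scheme with two averaging steps. Minimizers of a convex function $g$ are approximated by the proximal point algorithm of Martinet [13] and Rockafellar [17], which Bačák [1] carried over to CAT(0) spaces in 2013.

In 2016, Kimura and Kohsaka [8] defined the resolvent of $g$ on $X$ by

$$R_\lambda x=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1\lambda\varphi(d(y,x))\Big],\qquad \varphi(s)=\tan s\,\sin s. \tag{1.1}$$

Δ-convergence of the resulting algorithm was proved by Kimura and Kohsaka [9] and by Espínola and Nicolae [5]. An averaged version appears in [10], and in 2018 Pakkaranang *et al.* [16] added a nonexpansive mapping.

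In 2020, Wairojjana and Saipara [18] considered two nonexpansive mappings and the iteration

$$\begin{cases} z_n=R_{\lambda_n}x_n,\\ y_n=(1-\beta_n)x_n\oplus\beta_nT_1z_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT_2y_n. \end{cases} \tag{1.2}$$

Their main result, [18, Theorem 3.2], is Theorem 3.2 below. Its proof in [18] imports three estimates: the concavity of $\cos d(\cdot,x)$, Ohta's convexity inequality for $d^2$ [14], and the resolvent inequality of [9, Corollary 3.2]. The last one states that, for $z=R_\lambda x$ and a minimizer $q$,

$$\lambda\big(g(z)-g(q)\big)\le\frac\pi2\Big(\frac1{\cos^2d(z,x)}+1\Big)\big(\cos d(z,x)\cos d(q,z)-\cos d(q,x)\big). \tag{1.3}$$

The proof also imports Δ-lower semi-continuity [8], a demiclosedness principle, and a criterion in terms of Δ-cluster points [11]. The related proofs in [5, 9, 10], which have no mappings $T_i$ but allow more general step sizes, likewise use an inequality of the form (1.3), Δ-lower semi-continuity and Δ-cluster points.

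In this paper the three estimates are replaced by one observation about a spherical triangle, Lemma 2.1. It controls the proximal step and both averaging steps, and it yields nearest points and asymptotic centers. The trigonometric computation behind (1.3) is not needed, and no Δ-convergent subsequence is extracted. The only geometric inputs are the definition of a CAT(1) space and the spherical law of cosines.

Several ingredients are known, although we prove them all here. That a proximal step is a projection onto a sublevel set appears in [2] for Euclidean spaces and in [7, Lemma 3.3] for CAT(0) spaces. Inequality (2.3) and the uniqueness of asymptotic centers are in [4, Propositions 3.5 and 4.1], and the midpoint argument of Lemma 2.3 is the usual one (compare [9, Theorem 4.1]). The use of asymptotic centers in Theorem 3.2 follows the ideas of Edelstein [3] and Opial [15]. As in [18], we first show that the residuals vanish and then identify the limit. Our contribution is to reduce the whole proof to Lemma 2.1.

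## 2. Preliminaries

In Sections 2 and 3, $X$ is an admissible complete CAT(1) space. Any $u,v\in X$ are joined by a unique geodesic segment $[u,v]$, and $(1-t)u\oplus tv$ is its point at distance $t\,d(u,v)$ from $u$. Convexity of sets and functions refers to these segments.

Every triangle in $X$ has a *comparison triangle* with the same side lengths in the unit sphere $S^2$. The CAT(1) condition says that distances between points on its sides are at most the distances between the corresponding points in $S^2$. By admissibility, every distance in $X$ has positive cosine.

An *asymptotic center* of a sequence $\{u_n\}$ is a minimizer over $X$ of $\limsup_n d(\cdot,u_n)$. Equivalently, it is a maximizer of the 1-Lipschitz function $\liminf_n\cos d(\cdot,u_n)$. A sequence *Δ-converges* to $p$ if each of its subsequences has $p$ as its only asymptotic center.

**Lemma 2.1.** *Let $x,u,v\in X$ and $m\in[u,v]$. Then at least one endpoint $e\in\{u,v\}$ satisfies*

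$$\cos d(x,e)\le\cos d(x,m)\cos d(m,e). \tag{2.1}$$

*Proof.* If $m\in\{u,v\}$, take $e=m$. If $m=x$, take either endpoint. Otherwise consider a comparison triangle $\bar x\bar u\bar v$ and the point $\bar m$ corresponding to $m$. The distance $\ell$ from $\bar x$ to $\bar m$ satisfies $d(x,m)\le\ell<\pi$. The angles $\angle\bar x\bar m\bar u$ and $\angle\bar x\bar m\bar v$ add up to $\pi$, so $\angle\bar x\bar m\bar e\ge\pi/2$ for some endpoint $e$. The spherical law of cosines gives

$$\cos d(x,e)\le\cos\ell\,\cos d(m,e)\le\cos d(x,m)\cos d(m,e).\qquad\square$$

**Corollary 2.2.** *Let $x,u,v\in X$.*

(1) *If $m=(1-t)u\oplus tv$ and $0<a\le t\le1-a$, then*

$$\min\{\cos d(x,u),\cos d(x,v)\}\le\cos d(x,m)\cos\big(a\,d(u,v)\big). \tag{2.2}$$

(2) *If $u$ is a nearest point to $x$ in a convex set $C$, and $v\in C$, then*

$$\cos d(x,v)\le\cos d(x,u)\cos d(u,v),\quad\text{and hence}\quad d(u,v)\le d(x,v). \tag{2.3}$$

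*Proof.* (1) Both endpoints satisfy $d(m,e)\ge a\,d(u,v)$.

(2) We may assume $u\ne v$. For $m\in[u,v]\setminus\{u\}$, inequality (2.1) with $e=u$ would put $m$ strictly nearer to $x$ than $u$ is. So (2.1) holds with $e=v$. Let $m\to u$. □

**Lemma 2.3.** *Let $\{u_n\}$ be a sequence in $X$ and $f=\liminf_n\cos d(\cdot,u_n)$. If $C\subseteq X$ is nonempty, closed and convex and $M=\sup_Cf>0$, then $f$ has exactly one maximizer on $C$. In particular, taking a constant sequence, every point of $X$ has a nearest point in every nonempty closed convex set.*

*Proof.* For $u,v\in C$, apply (2.2) with $x=u_n$ and $t=a=1/2$, and take lower limits. The midpoint lies in $C$, so

$$\min\{f(u),f(v)\}\le M\cos\big(d(u,v)/2\big).$$

Hence any two maximizers coincide, and every maximizing sequence in $C$ is Cauchy. Its limit lies in $C$ and is a maximizer. □

## 3. Main Results

We work under the hypotheses of [18]:

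- (H1) $g:X\to(-\infty,\infty]$ is proper, lower semi-continuous and convex, and $T_1,T_2:X\to X$ are nonexpansive;
- (H2) $\Omega=F(T_1)\cap F(T_2)\cap\operatorname{argmin}_Xg$ is nonempty;
- (H3) $\alpha_n,\beta_n\in[a_1,a_2]\subset(0,1)$ and $\lambda_n\ge\lambda>0$ for all $n$.

The sequences $\{x_n\},\{y_n\},\{z_n\}$ are generated by (1.2) from an arbitrary $x_1\in X$. Note that $\varphi$ is nonnegative and strictly increasing on $[0,\pi/2)$, and $\varphi(s)/s\to0$ as $s\downarrow0$.

**Lemma 3.1.** *Under* (H1)–(H3):

1. *$d(x_n,q)$ is nonincreasing for every $q\in\Omega$;*
2. *the distances from $x_n$ to $z_n$, $T_1z_n$, $y_n$ and $T_2y_n$ tend to $0$;*
3. *$g(z_n)\to\min_Xg$.*

*Proof.* Fix $q\in\Omega$ and put $c=\cos d(\cdot,q)$ and $a=\min\{a_1,1-a_2\}$. Since $T_i$ is nonexpansive and fixes $q$, we have $c(T_iy)\ge c(y)$ for all $y$.

The point $z_n$ is nearest to $x_n$ in the convex set $\{g\le g(z_n)\}$, because a nearer point would give a smaller value in (1.1). This set contains $q$. Applying (2.3) once and then (2.2) twice, we obtain in turn

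$$c(x_n)\le c(z_n)\cos d(x_n,z_n),\qquad\text{so}\quad c(x_n)\le c(z_n)\le c(T_1z_n); \tag{3.1}$$

$$c(x_n)\le c(y_n)\cos\big(a\,d(x_n,T_1z_n)\big),\qquad\text{so}\quad c(x_n)\le c(y_n)\le c(T_2y_n); \tag{3.2}$$

$$c(x_n)\le c(x_{n+1})\cos\big(a\,d(x_n,T_2y_n)\big). \tag{3.3}$$

By (3.3), $c(x_n)$ is nondecreasing, with a limit $L>0$. This proves (1).

Now read the three lines from the bottom up. By (3.3), $d(x_n,T_2y_n)\to0$, so $c(T_2y_n)\to L$. Then (3.2) gives first $c(y_n)\to L$ and next $d(x_n,T_1z_n)\to0$. In the same way, (3.1) gives $c(z_n)\to L$ and $d(x_n,z_n)\to0$. Since $d(x_n,y_n)\le d(x_n,T_1z_n)$, this proves (2).

For (3), fix $t\in(0,1/2)$ and put $w_n=(1-t)z_n\oplus tq$. For large $n$ we have $d(x_n,w_n)\le d(x_n,z_n)+t\pi/2\le2t$. Comparing $z_n$ with $w_n$ in (1.1) gives

$$g(z_n)\le g(w_n)+\frac{\varphi(2t)}\lambda\le(1-t)g(z_n)+t\,g(q)+\frac{\varphi(2t)}\lambda.$$

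As $g(z_n)$ is finite, it follows that $\limsup_ng(z_n)\le g(q)+\varphi(2t)/(\lambda t)$. Let $t\downarrow0$. □

**Theorem 3.2.** *Let $X$ be an admissible complete* CAT(1) *space and assume* (H1)–(H3). *Then, for every $x_1\in X$, the sequence $\{x_n\}$ in* (1.2) *has a Δ-limit, and this limit belongs to $\Omega$.*

*Proof.* Take any subsequence $\{x_{n_k}\}$ and put $f=\liminf_k\cos d(\cdot,x_{n_k})$. By Lemma 3.1(1), the restriction of $f$ to $\Omega$ is positive and does not depend on the subsequence. By Lemma 2.3, $f$ has a unique maximizer $p$ on $X$. Consequently, for $w\in X$,

$$d(w,x_n)\le d(p,x_n)+o(1)\quad\Longrightarrow\quad w=p. \tag{3.4}$$

By Lemma 3.1(2), on either side of this inequality we may replace $x_n$ by any of $z_n$, $T_1z_n$, $y_n$, $T_2y_n$.

Given $\varepsilon>0$, let $w$ be the nearest point to $p$ in the closed convex set $C=\{g\le\min_Xg+\varepsilon\}$. By Lemma 3.1(3), $z_n\in C$ for large $n$. For these $n$, (2.3) and nonexpansiveness give

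$$d(w,z_n)\le d(p,z_n),\qquad d(T_1p,T_1z_n)\le d(p,z_n),\qquad d(T_2p,T_2y_n)\le d(p,y_n).$$

By (3.4), $w=T_1p=T_2p=p$. Since $\varepsilon$ is arbitrary, $p\in\Omega$.

If a second subsequence gives the function $f'$ and the maximizer $p'\in\Omega$, then

$$f(p')=f'(p')\ge f'(p)=f(p),$$

so $p'=p$. Thus $p$ is the only asymptotic center of every subsequence. □

This completes the proof of the main theorem. The strong convergence results [18, Theorems 3.3 and 3.4, Lemma 3.5] are quick consequences.

**Theorem 3.3.** *In the setting of Theorem 3.2, $\{x_n\}$ converges strongly to a point of $\Omega$ if and only if $\liminf_nd(x_n,\Omega)=0$. This happens in each of the following cases.*

(A) *(Condition Q.) There is a nondecreasing $h:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that for all $x\in X$,*

$$\max\{d(x,R_\lambda x),d(x,T_1x),d(x,T_2x)\}\ge h(d(x,\Omega)).$$

(B) *Some $S\in\{R_\lambda,T_1,T_2\}$ is demi-compact, that is, every sequence with $d(u_n,Su_n)\to0$ has a convergent subsequence.*

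In [18], Condition Q is printed with $h\ge0$, but the proof there uses the strict positivity stated here.

*Proof.* Necessity is clear. The Δ-limit $p$ is the asymptotic center of $\{x_n\}$, so for all $q\in\Omega$ and all $k$,

$$\lim_nd(x_n,p)\le\lim_nd(x_n,q)\le d(x_k,q).$$

Taking the infimum over $q$ and $k$ proves sufficiency.

Lemma 3.1(2) and nonexpansiveness give $d(x_n,T_ix_n)\to0$. Also $d(x_n,R_\lambda x_n)\to0$, because comparing $R_\lambda x_n$ with $z_n$ in (1.1) yields

$$\varphi\big(d(x_n,R_\lambda x_n)\big)\le\varphi\big(d(x_n,z_n)\big)+\lambda\big(g(z_n)-\min\nolimits_Xg\big)\to0.$$

In case (A) we get $h(d(x_n,\Omega))\to0$, hence $d(x_n,\Omega)\to0$. In case (B) some subsequence converges strongly. Its limit is its asymptotic center $p\in\Omega$, so $\liminf_nd(x_n,\Omega)=0$. □

**Remark 3.4.** The definition (1.2) presupposes that the minimum in (1.1) is attained. Existence and uniqueness of the minimizer are proved in [8, Theorem 4.2]. We have not used uniqueness, and under (H1) and (H2) existence also follows from Section 2.

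Indeed, let $\{u_k\}$ be a minimizing sequence for (1.1), and let $v_k$ be the nearest point to $x$ in $C_k=\{g\le g(u_k)\}$. Then $\{v_k\}$ is also minimizing. For $q\in\Omega$ we have $c_k:=\cos d(x,v_k)\ge\cos d(x,q)>0$, so after passing to a subsequence $c_k$ has a positive limit. Of any two sets $C_j,C_k$, one contains the other, so (2.3) gives

$$\cos d(v_j,v_k)\ge\min\{c_j/c_k,\ c_k/c_j\}\to1\qquad(j,k\to\infty).$$

Thus $\{v_k\}$ converges, and its limit is a minimizer by lower semi-continuity.

**Remark 3.5.** The proof of Theorem 3.2 also applies when $T_1,T_2$ are defined only on a closed convex set $K\subseteq X$ containing all $x_n,y_n,z_n$. Replace $C$ by $C\cap K$. Then $w=p$ shows that $p\in K$, so $T_1p$ and $T_2p$ are defined.

## 4. Some Applications

As in [18], rescaling gives the result for any positive upper curvature bound.

**Corollary 4.1.** *Let $\kappa>0$ and let $X$ be a complete* CAT(κ) *space in which all distances are less than $\pi/(2\sqrt\kappa)$. Assume* (H1)–(H3), *and replace $\varphi(d(y,x))$ in* (1.1) *by $\varphi(\sqrt\kappa\,d(y,x))$. Then the conclusions of Theorems 3.2 and 3.3 hold.*

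*Proof.* The space $(X,\sqrt\kappa\,d)$ is an admissible complete CAT(1) space. Rescaling preserves convexity, nonexpansiveness, demi-compactness and both kinds of convergence. It also preserves Condition Q after $h$ is rescaled. □

Other penalties for the proximal point algorithm are mentioned in [5, Remark 3.8]. For the iteration (1.2) they require no further computation.

**Corollary 4.2.** *Theorem 3.2 remains true when $\varphi$ is any continuous strictly increasing function $[0,\pi/2)\to[0,\infty)$ with $\varphi(s)/s\to0$ as $s\downarrow0$, and $z_n$ is any minimizer of $g+\lambda_n^{-1}\varphi(d(\cdot,x_n))$. Examples are $s^2/2$, $1-\cos s$ and $-\log\cos s$.*

*Proof.* Lemma 3.1, Theorem 3.2 and the existence argument in Remark 3.4 use no other property of $\varphi$. □

## 5. Conclusion

The theorem of Wairojjana and Saipara follows, under its original hypotheses, from the single comparison inequality (2.1). That inequality gives the same kind of estimate for each of the three steps of the algorithm. One uniqueness statement, (3.4), then shows that the asymptotic center minimizes $g$ and is fixed by both mappings. The particular form of the penalty $\tan s\sin s$ plays no role.
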